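\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Rank weights attain the optimal scaling law of weighted $\ell_1$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many Gaussian measurements weighted $\ell_1$ minimization needs for signed support recovery when its weights are chosen as well as possible. For every ordering of the coordinates, every signal and every noise level, matching finite-sample bounds give the optimum over all weights that follow the ordering. A single convex program, which gives the $i$-th coordinate the weight $\sqrt{2\log i}+c$, attains this optimum without knowing the sparsity, the amplitudes or the noise level, unless a long initial segment of the ordering lies almost entirely in the support. Under mild further conditions, ordered weights chosen after seeing the data and the signal do no better. For monotone priors on the support, neither do fixed weights in any other order.
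\end{abstract}

\section{Introduction}
Let $x^*\in\RR^n$ have support $S$ of size $k\ge1$, and suppose that we observe
\begin{equation}
y=Ax^*+Z .
\end{equation}
Here $A=[A_1,\dots,A_n]\in\RR^{m\times n}$ has i.i.d.\ $\mathcal N(0,\sigma_A^2)$ entries and $Z\sim\mathcal N(0,\sigma_Z^2I)$ is independent of $A$. After dividing by $\sigma_A$, we may take $\sigma_A=1$ and call the noise level $\sigma>0$. For $W=\mathrm{diag}(w)$ with all $w_i>0$, weighted $\ell_1$ minimization is the problem
\begin{equation}\label{wl1}
\min_x\ \frac1{2m}\|Ax-y\|_2^2+h\|Wx\|_1,\qquad h>0 .
\end{equation}
The square-root form of Belloni, Chernozhukov and Wang \cite{BCW},
\begin{equation}\label{sq}
\min_x\ \|Ax-y\|_2+\|Wx\|_1 ,
\end{equation}
selects $h$ automatically. We say that a problem \emph{recovers} $x^*$ if it has a unique minimizer $\hat x$ and $\mathrm{sign}(\hat x)=\mathrm{sign}(x^*)$.

Zhang, Mitra, Huang and Michelusi \cite[Theorem 1]{Zhang} extended Wainwright's analysis \cite{Wain} to (\ref{wl1}); see also \cite{Zhang18}. Their sufficient condition requires
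\begin{equation}\label{old}
m>2\eta k\log(n-k),\qquad \eta=\frac{\sum_{i\in S}w_i^2}{k\min_{j\notin S}w_j^2},
\end{equation}
with a further factor for the noise, and a lower bound on the nonzero entries that involves an unspecified constant. They propose to save measurements by optimizing the weights. We solve this optimization problem, with a converse and with the exact dependence on the noise and the amplitudes. The optimum can be smaller than the best value of (\ref{old}) over the same weights by an unbounded factor.

\section{Main Results}
Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. Changing the signs of columns preserves the law of $A$, so we assume $x_i^*>0$ for $i\in S$. When $m\ge k$, put $d=m-k$ and $G=A_S\T A_S$, and let $P$ be the projection onto the orthogonal complement of the range of $A_S$. For $b\in\RR^S\setminus\{0\}$ define
\begin{equation}\label{eR}
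e(b)=G^{-1}(b-A_S\T Z),\qquad R(b)=Z+A_Se(b)=PZ+A_SG^{-1}b,\qquad t(b)=\frac{b}{\|R(b)\|}.
\end{equation}
Since $A_S\T R(b)=b$, the vector $R(b)$ is nonzero. We begin with four lemmas, all proved in Appendix A. The first is the usual optimality test, as in \cite{Wain} and \cite[Lemma 2]{Zhang}.

\begin{lemma}\label{kkt}
Almost surely, the following hold for all $W$ and $h$, with $b=mhw_S$.

(a) If (\ref{wl1}) recovers $x^*$, then $m\ge k$ and
\begin{equation}\label{test}
|A_j\T R(b)|\le mhw_j\quad(j\notin S),\qquad e_i(b)<x_i^*\quad(i\in S).
\end{equation}

(b) If $m>k$ and all inequalities in (\ref{test}) hold strictly, then (\ref{wl1}) recovers $x^*$. If also $mh=\|R(b)\|$, then (\ref{sq}) recovers $x^*$, with the same minimizer.
\end{lemma}

The second lemma writes the error $e(b)$ as a bias plus white Gaussian noise, simultaneously for a whole subspace of penalties.

\begin{lemma}\label{rep}
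Let $m\ge k$ and $c>0$. Let $F\subseteq\RR^S$ be a fixed subspace of dimension $p\ge1$, and put $\Delta=c+4\sqrt p$. On an extension of the probability space there is a $k\times(p+1)$ standard Gaussian matrix $X$ such that the following holds with probability at least $1-6e^{-c^2/2}$. For every $b\in F\setminus\{0\}$ there are $\gamma>0$ and a unit vector $\phi\in\RR^{p+1}$ with
\begin{align}
\|\gamma e(b)-t(b)-X\phi\|&\le5\Delta,\label{r1}\\
\Big|\sqrt{\|t(b)\|^2+\sigma^2\gamma^2}-\sqrt d\Big|&\le5\Delta,\label{r2}\\
\Big|\sqrt{\gamma\|R(b)\|}-\sqrt d\Big|&\le\Delta.\label{r3}
\end{align}
\end{lemma}

\begin{remark}
Lemma \ref{rep} resembles the asymptotic scalar description of the Lasso in \cite{BM}. Distributional calculations for the test (\ref{test}) at a fixed penalty appear in \cite{Wain,Dossal,Nouraie}. What we need here is uniformity in $b$, with errors that do not grow with $m$, $n$ or $k$.
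\end{remark}

The third lemma limits what can be gained by tuning on the data. Write $\omega(\mathcal V)=\EE\sup_{\nu\in\mathcal V}\langle g,\nu\rangle$ for the Gaussian width of a set $\mathcal V$, where $g$ is standard Gaussian.

\begin{lemma}\label{max}
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, $q\ge1$ an integer and $c\ge4$. Let $\mathcal V$ be a fixed set of unit vectors with $\omega(\mathcal V)\le\sqrt q$, and put
\[
\lambda_N=\sqrt{2\log(N+1)}-\sqrt{2\log q}-3c .
\]
With probability at least $1-2e^{-c^2/2}$, for every $N$ with $\lambda_N>0$ and every $\nu\in\mathcal V$ there is a set $I\subseteq\{1,\dots,N\}$ with $|I|\ge q$ and $|I|^{-1}\sum_{j\in I}\langle g_j,\nu\rangle\ge\lambda_N$.
\end{lemma}

For a nonnegative vector $w$, define
\begin{equation}\label{M}
\Gamma(w)=\max_{\emptyset\ne J\subseteq S}\ \min_{i\in J}\frac{w_i+\sqrt{2\log|J|}}{|x_i^*|},\qquad M(w)=\|w_S\|^2+\sigma^2\Gamma(w)^2 .
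\end{equation}
Error terms are measured by
\[
D=k+\sigma^2/a^2,\qquad a=\min_{i\in S}|x_i^*| .
\]
From now on $c\ge4$ is a confidence parameter and $\delta=11e^{-c^2/2}$.

\begin{lemma}\label{suff}
Let $W$ be fixed. Suppose that, for each $j$, the $j$-th smallest weight outside $S$ is at least $\sqrt{2\log j}+c$. If $\sqrt m\ge\sqrt{M(w)}+22c\sqrt D$, then with probability at least $1-\delta$, problem (\ref{sq}) recovers $x^*$, and so does (\ref{wl1}) with $h=\|y-A\hat x\|/m$.
\end{lemma}

\begin{remark}
Rescaling $W$ only reparametrizes (\ref{wl1}), so Lemma \ref{suff} applies to every weight vector. The scaling $\min_{j\notin S}w_j=\sqrt{2\log(n-k)}+c$ gives $\|w_S\|^2=\eta k(\sqrt{2\log(n-k)}+c)^2$, whose leading term is (\ref{old}). This scaling treats all zero entries as if they had the smallest weight. The lemma often permits a much smaller one.
\end{remark}

We now optimize the weights. Number the coordinates from the most to the least plausible, and call $W$ \emph{ordered} if $w_1\le\dots\le w_n$. Every weight vector is ordered for some numbering, and we make no assumption that the numbering is accurate. Let
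\[
r_i=1+|\{j<i:\ j\notin S\}|,\qquad \ell_i=\sqrt{2\log r_i},
\]
and
\begin{equation}\label{Mo}
M^\circ=M(\ell)=2\sum_{i\in S}\log r_i+2\sigma^2\max_{\emptyset\ne J\subseteq S}\ \min_{i\in J}\frac{\big(\sqrt{\log r_i}+\sqrt{\log|J|}\big)^2}{|x_i^*|^2}.
\end{equation}

\begin{theorem}\label{main}
For all $m$, $n$, $x^*\ne0$, $\sigma>0$ and $c\ge4$, the following hold.

(a) If $\sqrt m\le\sqrt{M^\circ}-30c\sqrt D$, then for every fixed ordered $W$, even one that depends on $x^*$ and $\sigma$,
\[
\PP\big[\text{(\ref{wl1}) recovers $x^*$ for some $h>0$}\big]\le\delta .
\]

(b) If $\sqrt m\ge\sqrt{M^\circ}+30c\sqrt D$, then (\ref{sq}) with the ordered weights $w_i=\ell_i+c$ recovers $x^*$ with probability at least $1-\delta$.

(c) Let $\kappa=\max_{i\in S}i/r_i$. If $\sqrt m\ge\sqrt{M^\circ}+(30c+\sqrt{2\log\kappa})\sqrt D$, then (\ref{sq}) with the \emph{rank weights}
\begin{equation}\label{rank}
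w_i=\sqrt{2\log i}+c
\end{equation}
recovers $x^*$ with probability at least $1-\delta$.

In (b) and (c), problem (\ref{wl1}) with $h=\|y-A\hat x\|/m$ recovers $x^*$ on the same event.
\end{theorem}
Appendix B contains the proof.

\begin{remark}
If $D=o(M^\circ)$, let $c\to\infty$ slowly. The best recovery probability then passes from $0$ to $1$ at $m=(1+o(1))M^\circ$. For example, $D=o(M^\circ)$ holds at every noise level when the nonzero entries have comparable magnitudes and the average of $\log r_i$ over $S$ diverges. The constant $30$ has not been optimized.
\end{remark}

\begin{remark}
The weights in (b) use $S$, whereas (\ref{rank}) depends only on the desired confidence. If at most half of each initial segment $\{1,\dots,i\}$ lies in $S$, then $\kappa\le2$. More generally, when $D(1+\log\kappa)=o(M^\circ)$, the rank weights match the best ordered weights for the particular signal, including the leading constant. In this sense only the order of a weight vector carries useful information.
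\end{remark}

\begin{remark}
The closest recent result known to us is \cite[Proposition 1]{DBF}. Given a support estimate $T$, it uses two weights, proportional to $\sqrt{\log(4|T|/\delta)}$ on $T$ and $\sqrt{\log(4|T^c|/\delta)}$ on $T^c$. These are a two-level counterpart of (\ref{rank}). It proves support recovery for
\begin{equation}\label{dbf}
m\ge C_0\Big(1+\frac{\sigma^2}{a^2}\Big)\Big(|S\cap T|\log\frac{4|T|}\delta+|S\setminus T|\log\frac{4|T^c|}\delta\Big),
\end{equation}
with an unspecified constant $C_0$. In (\ref{Mo}) the noise term is additive, the constants are exact, and there is a converse over all ordered weights. Optimal weights for noiseless reconstruction, a different criterion, are studied in \cite{Khaj,Flinth}. Information-theoretic limits under nonuniform priors are given in \cite{Scarlett}, and prior orderings are used for prediction in \cite{Stokell}. The normalization $\sqrt{\log i}$ is classical for suprema of Gaussian sequences \cite{Tal}.
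\end{remark}

Theorem \ref{main}(a) lets $h$ depend on the data. The next theorem lets all $n$ weights do so.

\begin{theorem}\label{oracle}
Consider a sequence of problems with $k\to\infty$, and put $q=\lceil\log^4k\rceil$. Define $M'$ by (\ref{Mo}) with the maximum restricted to $|J|\ge q$. Suppose that $D\log\log k=o(M')$ and that $k+q\le m\le(1-\epsilon)M'$ for a fixed $\epsilon>0$. Then
\[
\PP\big[\text{(\ref{wl1}) recovers $x^*$ for some ordered $W$ and some $h>0$}\big]\to0 .
\]
\end{theorem}
Appendix C contains the proof.

\begin{remark}
We have $M'\sim M^\circ$ if the noise term in (\ref{Mo}) is negligible, or if its maximum is asymptotically attained by a set with at least $q$ elements. In these cases even full knowledge of $A$, $Z$ and $x^*$ does not help in choosing ordered weights. Methods that use the data to \emph{reorder} the coordinates, such as iterative reweighting, are not covered.
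\end{remark}

Finally, when the ordering comes from a prior, the restriction to ordered weights can be removed. Call the law of a random nonempty set $S$ \emph{monotone} if
\begin{equation}\label{mono}
\PP[S=T\cup\{i\}]\ge\PP[S=T\cup\{j\}]\qquad\text{whenever } i<j \text{ and } i,j\notin T .
\end{equation}

\begin{theorem}\label{prior}
Let $x^*$ be random and independent of $(A,Z)$. Suppose that $S$ has a monotone law and that the nonzero magnitudes are i.i.d.\ and independent of $S$. Then every deterministic $W$, ordered or not, satisfies
\[
\PP\big[\text{(\ref{wl1}) recovers $x^*$ for some $h>0$}\big]\le\PP\big[\sqrt{M^\circ}-30c\sqrt D<\sqrt m\big]+\delta ,
\]
while the rank weights satisfy
\[
\PP\big[\text{(\ref{sq}) recovers $x^*$}\big]\ge\PP\big[\sqrt{M^\circ}+(30c+\sqrt{2\log\kappa})\sqrt D\le\sqrt m\big]-\delta .
\]
\end{theorem}
Appendix D contains the proof.

\begin{remark}\label{ind}
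Independent inclusions with probabilities $p_1\ge\dots\ge p_n$ satisfy (\ref{mono}), also after conditioning on $S\ne\emptyset$ or on $|S|$. For independent inclusions with $p_1\le1/2$, Hoeffding's inequality gives $\PP[r_i<i/4]\le e^{-(i-1)/8}$. Hence $\PP[\kappa>K]\le\sum_{i>K}e^{-(i-1)/8}$ for $K\ge4$, and $\kappa$ is bounded in probability. Up to the error terms in Theorem \ref{prior}, knowing the order of the $p_i$ is then as useful as knowing their values.
\end{remark}

\section{Examples}
We evaluate the scaling law analytically in two cases. In both, all nonzero entries have magnitude $a$ and $n\to\infty$.

First, let $k=\lceil\log n\rceil$, $\sigma\le a$ and $S=\{2,4,\dots,2k-2\}\cup\{n\}$. The ordering is informative, but one nonzero entry is ranked last, so no tail of the list can be discarded. The values of $r_i$ on $S$ are $2,3,\dots,k$ and $n-k+1$. Thus $\kappa\le2$, $D\le2k$ and $M^\circ=2k\log k+O(k)$. The optimal threshold for ordered weights is therefore asymptotic to
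\[
2\log n\,\log\log n ,
\]
and the rank weights attain it. Since $1\notin S$, every ordered $W$ has $\eta\ge1$. Condition (\ref{old}) thus asks for at least $(2-o(1))\log^2n$ measurements.

Second, fix $\alpha,\vartheta\in(0,1)$ and let $s=\lceil n^\vartheta\rceil$. Include the indices independently, with probability $\alpha/2$ for $i\le2s$ and $(1-\alpha)s/(n-2s)$ for $i>2s$. This models a support estimate that captures a fraction $\alpha$ of the support. With probability tending to one, $S$ has $(\alpha+o(1))s$ elements in $[s/\log n,2s]$, has $(1-\alpha+o(1))s$ elements in $[n/\log n,n]$, and has $o(s)$ other elements. By Remark \ref{ind}, $\log r_i=\log i+O_{\PP}(1)$ uniformly on $S$. The second group asymptotically attains the maximum in (\ref{Mo}), because $r_i\le n$ and $|J|\le k$ always. Therefore, in probability,
\begin{equation}\label{ex}
M^\circ\sim M'\sim2\Big[(1-\alpha+\alpha\vartheta)s+(1+\sqrt\vartheta)^2\frac{\sigma^2}{a^2}\Big]\log n .
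\end{equation}
By Theorem \ref{prior}, this is the sharp threshold over all deterministic weights at every noise level. Theorem \ref{oracle} applies as well. When $\sigma^2/a^2$ is of order $s$, the threshold (\ref{ex}) is of order $s\log n$, whereas (\ref{dbf}) is of order $s^2\log n$.

\section*{APPENDIX A}
We use the following standard facts. All random matrices in them, other than $\Omega$, are standard Gaussian.

\emph{(F1)} \cite[Theorem II.13]{DS}. If $\Xi$ is $N\times q$, then with probability at least $1-2e^{-c^2/2}$ every eigenvalue of $(\Xi\T\Xi)^{1/2}$ is within $\sqrt q+c$ of $\sqrt N$. For $N<q$ the lower bound is vacuous.

\emph{(F2)} \cite{Dickey}. Let $B$ be $m\times s$ with $s\le m$, let $T$ be $m\times q$ and independent of $B$, and put $B^+=(B\T B)^{-1}B\T$. Then $B^+T$ has the law of $\Xi\Omega^{-1/2}$. Here $\Xi$ is $s\times q$, and $\Omega$ is an independent $q\times q$ Wishart matrix with identity scale and $m-s+q$ degrees of freedom. Indeed, integrating out $B\T B$ or $\Omega$ shows that both have density proportional to $\det(I+KK\T)^{-(m+q)/2}$ at $K$.

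\emph{(F3)} Let $\mathcal U$ and $\mathcal V$ be sets of unit vectors. Gordon's inequality \cite{Gordon} gives $\EE\inf_{\nu\in\mathcal V}\sup_{u\in\mathcal U}u\T\Xi\nu\ge\omega(\mathcal U)-\omega(\mathcal V)$. This function of $\Xi$ is $1$-Lipschitz, so for $\tau>0$
\[
\PP\Big[\inf_{\nu\in\mathcal V}\sup_{u\in\mathcal U}u\T\Xi\nu<\omega(\mathcal U)-\omega(\mathcal V)-\tau\Big]\le e^{-\tau^2/2}.
\]

\emph{(F4)} A standard Gaussian vector $g\in\RR^2$ satisfies $\PP[\|g\|\ge\tau]=e^{-\tau^2/2}$ for $\tau\ge0$. Comparison with an integral gives, for $c\ge1$,
\[
\sum_{j\ge1}e^{-(\sqrt{2\log j}+c)^2/2}\le e^{-c^2/2}\Big(1+\int_0^\infty e^{-c\sqrt{2u}}\,du\Big)\le2e^{-c^2/2}.
\]

\subsection{Proof of Lemma \ref{kkt}}
\emph{Proof:} (a) A minimizer with the correct signs satisfies
\[
A_S\T(y-A\hat x)=b,\qquad |A_j\T(y-A\hat x)|\le mhw_j\quad(j\notin S).
\]
In particular $b$ is orthogonal to $\ker A_S$, so small moves in this kernel leave the objective unchanged. Uniqueness forces $\ker A_S=\{0\}$, and hence $m\ge k$. Solving the equation gives $\hat x_S=x_S^*-e(b)$ and $y-A\hat x=R(b)$. This proves (\ref{test}).

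(b) Let $x^\dagger$ equal $x_S^*-e(b)$ on $S$ and zero elsewhere, and write $R=R(b)$. Then $x^\dagger$ has the correct signs and satisfies the optimality conditions. By strict convexity of the loss in $Ax$, every minimizer has residual $R$. The strict inequalities force it to vanish outside $S$. Since $A_S$ is almost surely injective, it equals $x^\dagger$.

Suppose also that $mh=\|R\|$, and put $\nu=R/\|R\|$. Then $A_i\T\nu=w_i$ on $S$ and $|A_j\T\nu|<w_j$ outside $S$. For every $x$,
\[
\|y-Ax\|+\|Wx\|_1\ge\nu\T y+\sum_i\big(w_i|x_i|-x_iA_i\T\nu\big)\ge\nu\T y ,
\]
with equality at $x^\dagger$. Equality requires $x_{S^c}=0$ and $y-Ax=\lambda R$ for some $\lambda\ge0$. Applying $P$ gives $PZ=\lambda PZ$. Since $PZ\ne0$ almost surely, $\lambda=1$ and $x=x^\dagger$. \done

\subsection{Proof of Lemma \ref{rep}}
\emph{Proof:} Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of $F$ and $F^\perp$. (If $p=k$, omit all terms involving $Q_2$.) The matrices
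\[
T=[A_SQ_1,\ Z/\sigma],\qquad B=A_SQ_2
\]
are independent and standard Gaussian. Let the columns of $U$, chosen as a function of $B$, be an orthonormal basis of the orthogonal complement of the range of $B$. Then $Y=U\T T$ is standard Gaussian of size $(d+p)\times(p+1)$. Put $H=(Y\T Y)^{1/2}$.

By (F2) and symmetry, on an extended probability space we can write
\[
-B^+T=\Xi_2\Omega^{-1/2},
\]
where $\Xi_2$ is standard Gaussian and $\Omega$ is Wishart of order $p+1$ with $d+2p+1$ degrees of freedom. Take a further independent standard Gaussian matrix $\Xi_1$ of size $p\times(p+1)$. Then $X=Q_1\Xi_1+Q_2\Xi_2$ is standard Gaussian. Since $\sqrt{2p+1}+\sqrt{p+1}\le4\sqrt p$, (F1) shows that
\begin{equation}\label{good}
\|H-\sqrt d\,I\|\le\Delta,\qquad\|\Omega^{1/2}-\sqrt d\,I\|\le\Delta,\qquad\|\Xi_1\|\le\Delta
\end{equation}
with probability at least $1-6e^{-c^2/2}$. The rest of the proof is deterministic.

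Fix $b\in F\setminus\{0\}$, omit it from the notation, and put $z=(Q_1\T e,\sigma)\in\RR^{p+1}$. Then $R=Tz+BQ_2\T e$ and $B\T R=Q_2\T b=0$. It follows that
\begin{equation}\label{block}
Q_2\T e=-B^+Tz,\qquad R=UYz,\qquad\|R\|=\|Hz\|,\qquad T\T R=H^2z .
\end{equation}
Define
\[
\gamma=\frac1{\|\Omega^{-1/2}z\|},\qquad\phi=\gamma\Omega^{-1/2}z,\qquad\hat z=\frac z{\|z\|},\qquad\psi=\frac{Hz}{\|Hz\|}.
\]
By (\ref{good}), both $\gamma\|z\|=\|\Omega^{1/2}\phi\|$ and $\|H\hat z\|$ are within $\Delta$ of $\sqrt d$. Their product is $\gamma\|R\|$, which proves (\ref{r3}). Also, since $H\hat z=\|H\hat z\|\psi$, consecutive vectors in the list
\[
H\psi,\quad\sqrt d\,\psi,\quad H\hat z,\quad\sqrt d\,\hat z,\quad\gamma z
\]
are at distance at most $\Delta$. The first $p$ entries of $H\psi=T\T R/\|R\|$ form $Q_1\T t$, and $t\in F$. Hence
\begin{equation}\label{four}
\|t-\gamma Q_1Q_1\T e\|\le4\Delta .
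\end{equation}
Thus the norm of $(t,\sigma\gamma)$ is within $4\Delta$ of $\gamma\|z\|$, which gives (\ref{r2}). Finally, (\ref{block}) gives $\gamma Q_2\T e=\Xi_2\phi$, so
\[
\gamma e=\gamma Q_1Q_1\T e+X\phi-Q_1\Xi_1\phi .
\]
Together with (\ref{good}) and (\ref{four}), this proves (\ref{r1}). \done

\subsection{Proof of Lemma \ref{max}}
\emph{Proof:} We first check that the maximum of $N$ independent standard normal variables has mean at least $\sqrt{2\log N}-3$. The mean is nonnegative, so assume $u=\sqrt{2\log N}-2\ge0$. Each variable exceeds $u$ with probability at least $(2\pi)^{-1/2}e^{-(u+1)^2/2}>1/N$. The median of the maximum is therefore at least $u$. Its variance is at most one by the Gaussian Poincar\'e inequality, so its mean is at least $u-1$.

For an integer $s\ge1$, split the first $N_s=qs\lceil e^{s^2/2}\rceil$ indices into $qs$ equal blocks. Let $\mathcal U$ consist of the vectors with one entry $(qs)^{-1/2}$ in each block and zeros elsewhere. By the previous paragraph, $\omega(\mathcal U)\ge\sqrt{qs}\,(s-3)$. Apply (F3) with $\tau=c\sqrt s$ and divide by $\sqrt{qs}$. With probability at least $1-e^{-c^2s/2}$, every $\nu\in\mathcal V$ has a set of $qs$ indices $j\le N_s$ over which $\langle g_j,\nu\rangle$ averages at least $s-4-c$. The failure probabilities sum over $s$ to at most $2e^{-c^2/2}$.

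Given $N$ with $\lambda_N>0$, take $s=\lfloor\sqrt{2\log N}-\sqrt{2\log q}\rfloor-1$. Since $\sqrt{2\log(N+1)}\le\sqrt{2\log N}+2$, we have $s\ge\lambda_N+3c-4$. Thus $s\ge1$ and $s-4-c\ge\lambda_N$. Moreover $N_s\le N$, because
\[
2\log N_s\le2\log q+s^2+2\log(2s)\le\big(\sqrt{2\log q}+s+1\big)^2\le2\log N .
\]
This proves the lemma. \done

\subsection{Proof of Lemma \ref{suff}}
\emph{Proof:} Write $M=M(w)$ and $\Gamma=\Gamma(w)$. The hypothesis implies $m>k$ and
\begin{equation}\label{dlow}
\sqrt d\ge\sqrt m-\sqrt k\ge\sqrt M+21c\sqrt D .
\end{equation}
We intersect three events. The first is that of Lemma \ref{rep} for $F=\mathrm{span}(w_S)$. Here $5\Delta\le10c$, and the rows $X_i$ of $X$ lie in $\RR^2$.

By (\ref{eR}), all vectors $R(mhw_S)$ lie in a plane determined by $(A_S,Z)$. The columns outside $S$ are independent of this plane. Apply (F4) to their projections onto it. With probability at least $1-2e^{-c^2/2}$,
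\begin{equation}\label{null}
|A_j\T R(mhw_S)|<w_j\|R(mhw_S)\|\qquad\text{for all }j\notin S\text{ and }h>0 .
\end{equation}

Next put $s_i=\Gamma x_i^*-w_i$. By (\ref{M}), each nonempty $J\subseteq S$ contains an $i$ with $s_i\ge\sqrt{2\log|J|}$. Hence the $j$-th smallest $s_i$ is at least $\sqrt{2\log j}$. By (F4), with probability at least $1-2e^{-c^2/2}$,
\begin{equation}\label{rows}
\|X_i\|<\Gamma x_i^*-w_i+c\qquad\text{for all }i\in S .
\end{equation}
The three events hold together with probability at least $1-\delta$. We work on their intersection.

The vector $t=t(mhw_S)$ is a positive multiple of $w_S$ and is continuous in $h$. It tends to zero as $h\to0$, since $PZ\ne0$. As $h\to\infty$, we have $\|e\|\to\infty$, while $\gamma e$ stays bounded by (\ref{r1}) and (\ref{r2}). So $\gamma\to0$, and (\ref{r2}) and (\ref{dlow}) give $\liminf\|t\|\ge\sqrt d-10c>\|w_S\|$. Consequently some $h$ has $t=w_S$, that is, $mh=\|R\|$. Fix this $h$.

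We claim that $\gamma\ge\Gamma+11c/a$. Otherwise (\ref{r2}) would give
\[
\sqrt d<10c+\sqrt M+11c\sigma/a\le\sqrt M+21c\sqrt D ,
\]
contrary to (\ref{dlow}). Now (\ref{r1}) and (\ref{rows}) yield, for each $i\in S$,
\[
\gamma e_i\le w_i+\|X_i\|+10c<\Gamma x_i^*+11c\le\gamma x_i^* .
\]
With (\ref{null}), all inequalities in (\ref{test}) are strict, and Lemma \ref{kkt}(b) applies. \done

\section*{APPENDIX B}
\emph{Proof of Theorem \ref{main}:} We start with (b) and (c). If $w_i\le\ell_i+s$ on $S$, where $s\ge0$, then $\Gamma(w)\le\Gamma(\ell)+s/a$. The triangle inequality then gives
\[
\sqrt{M(w)}\le\sqrt{M^\circ}+s\sqrt D .
\]
If $i$ is the $j$-th index outside $S$, then $r_i=j\le i$. Both choices of weights therefore satisfy the weight condition of Lemma \ref{suff}. Take $s=c$ for (b) and $s=c+\sqrt{2\log\kappa}$ for (c).

For (a), Lemma \ref{kkt} lets us assume $m\ge k$. Let $J$ attain the maximum in $\Gamma=\Gamma(\ell)$, and fix $i_0\in J$. We intersect four events:
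\begin{itemize}
\item the event of Lemma \ref{rep} for $F=\mathrm{span}(w_S)$;
\item the event of Lemma \ref{max} with $q=2$, applied conditionally on $(A_S,Z)$ to the columns outside $S$ in increasing order, where $\mathcal V$ is the set of unit vectors in $\mathrm{span}(PZ,A_SG^{-1}w_S)$;
\item the event of Lemma \ref{max} with $q=2$ for the rows $X_i$, $i\in J$, where $\mathcal V$ is the unit circle;
\item the event $\|X_{i_0}\|\le c$.
\end{itemize}
Both sets $\mathcal V$ have width at most $\sqrt2$. The total failure probability is at most $(6+2+2+1)e^{-c^2/2}=\delta$. Suppose that all four events hold and that (\ref{wl1}) recovers $x^*$ for some $h$. Let $e,R,t,\gamma,\phi$ correspond to $b=mhw_S$.

An index $i\in S$ is preceded by $r_i-1$ indices $j\notin S$. For each of them, the ordering and (\ref{test}) give
\[
t_i=\frac{mhw_i}{\|R\|}\ge\frac{mhw_j}{\|R\|}\ge\frac{|A_j\T R|}{\|R\|}.
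\]
Hence $t_i\ge\lambda_{r_i-1}$ when this number is positive, and trivially otherwise. Thus
\begin{equation}\label{tlow}
t_i\ge\ell_i-4c\qquad(i\in S).
\end{equation}

Next, some $i\in J$ satisfies $\langle X_i,\phi\rangle\ge\sqrt{2\log|J|}-5c$. If $\lambda_{|J|}>0$, this follows from the third event. Otherwise $\sqrt{2\log|J|}\le4c$, and $i_0$ has this property. For such an $i$, (\ref{test}), (\ref{r1}) and (\ref{tlow}) give
\[
\gamma x_i^*>\gamma e_i\ge\ell_i+\sqrt{2\log|J|}-19c\ge\Gamma x_i^*-19c .
\]
So $\Gamma\le\gamma+19c/a$. Combining this with (\ref{tlow}) and (\ref{r2}), we obtain
\[
\sqrt{M^\circ}=\|(\ell_S,\sigma\Gamma)\|\le\|(t,\sigma\gamma)\|+19c\sqrt D\le\sqrt d+10c+19c\sqrt D<\sqrt m+30c\sqrt D .
\]
This contradicts the hypothesis of (a). \done

\section*{APPENDIX C}
\emph{Proof of Theorem \ref{oracle}:} We approximate every ordered penalty by a vector in one subspace of small dimension. The geometric partition used for this is borrowed from Birg\'e's treatment of monotone densities \cite{Birge}. Take $k$ large, and put
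\[
\Lambda=1+\log k,\qquad c=\sqrt{\log\log k},\qquad\rho=\sqrt{2\log q}+3c=O(\sqrt{\log\log k}).
\]
All implied constants are absolute. All estimates hold on events of probability tending to one that do not depend on the weights.

\emph{Step 1: approximation.} In this step only, label the elements of $S$ by $1,\dots,k$ in decreasing order of index. For ordered $W$, the vector $b=mhw_S$ then satisfies $b_1\ge\dots\ge b_k>b_{k+1}:=0$. Consider the grid of integers $\min\{k,\lfloor(1+\Lambda^{-2})^s\rfloor\}$, $s=0,1,\dots$. It has $p=O(\Lambda^3)$ points. The smallest grid point $j^+\ge j$ satisfies $j^+-j\le j/\Lambda^2$. Let $F$ be spanned by the indicators $\mathbf 1_{[1,j]}$ with $j$ in the grid, and set
\[
\bar b=\sum_j(b_j-b_{j+1})\mathbf 1_{[1,j^+]}\in F .
\]
Then $\bar b\ge b$ entrywise and $\bar b-b=\sum_j\mu_jv_j$. Here the sum is over $j$ with $j^+>j$, the vector $v_j$ is the indicator of $(j,j^+]$ scaled to unit norm, and $\mu_j=(b_j-b_{j+1})\sqrt{j^+-j}\ge0$. Summation by parts and the Cauchy--Schwarz inequality give
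\[
\sum_j\mu_j\le\frac1\Lambda\sum_{j=1}^kb_j\big(\sqrt j-\sqrt{j-1}\big)\le\frac{\|b\|}{\sqrt\Lambda}.
\]

Apply Lemma \ref{rep} to $F$. Here $\Delta=O(\Lambda^{3/2})=o(\sqrt q)$ and $q\le d$. Let $\gamma,\phi$ correspond to $\bar b$, and write $\bar R=R(\bar b)$. By (\ref{r2}), $\|b\|\le\|\bar b\|\le2\sqrt d\,\|\bar R\|$. With (\ref{r3}), this gives
\begin{equation}\label{mu}
\sum_j\mu_j\le2\sqrt{d/\Lambda}\,\|\bar R\|,\qquad\gamma\|\bar R\|=d\big(1+O(\Delta/\sqrt d)\big).
\end{equation}

\emph{Step 2: the vectors $v_j$.} Fix a unit vector $v$. Repeat the computation (\ref{block}) with $Q_1=v$ and $b=v$, setting $Z=0$ and deleting its column from $T$. It gives $z=1/\|Y\|^2$, and (F2) shows that $G^{-1}v$ has the law of
\[
\frac1V\Big(v+\frac{(I-vv\T)g}{\sqrt{V'}}\Big),\qquad V\sim\chi^2_{d+1},\quad V'\sim\chi^2_{d+2},\quad g\sim\mathcal N(0,I).
\]
Recall that $d\ge\log^4k$. By (F1) and the Gaussian tail bound, with probability $1-O(k^{-2})$ we have $|V-d|=O(\sqrt{d\Lambda})$, $V'\ge d/2$ and $\|(I-vv\T)g\|_\infty=O(\sqrt\Lambda)$. Also $\|A_SG^{-1}v\|^2=v\T G^{-1}v$, which corresponds to $1/V$. A union bound gives, for all $j$,
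\begin{equation}\label{atoms}
\|A_SG^{-1}v_j\|\le\frac2{\sqrt d},\qquad\Big\|G^{-1}v_j-\frac{v_j}d\Big\|_\infty=O\big(\sqrt\Lambda\,d^{-3/2}\big).
\end{equation}

\emph{Step 3: the zero entries.} We have $\bar R-R(b)=\sum_j\mu_jA_SG^{-1}v_j$. By (\ref{mu}), the vector $(\bar R-R(b))/\|\bar R\|$ lies in the convex hull of $0$ and the vectors $2\sqrt{d/\Lambda}\,A_SG^{-1}v_j$. There are at most $k$ of these, and by (\ref{atoms}) each has norm at most $4/\sqrt\Lambda$. In particular,
\[
\|R(b)\|\ge\beta\|\bar R\|,\qquad\beta=1-4/\sqrt\Lambda .
\]
The vectors $\bar R$ lie in a subspace of dimension at most $p+1$. So the set $\mathcal V$ of all directions $R(b)/\|R(b)\|$ that arise from ordered weights satisfies
\[
\omega(\mathcal V)\le\beta^{-1}\Big(\sqrt{p+1}+4\sqrt{2\log(2k)/\Lambda}\Big)\le\sqrt q .
\]
This set depends only on $(A_S,Z)$. Conditionally on any $(A_S,Z)$ with $\omega(\mathcal V)\le\sqrt q$, apply Lemma \ref{max} to the columns outside $S$. As in (\ref{tlow}), recovery with any ordered weights implies $b_i/\|R(b)\|\ge\ell_i-\rho$ on $S$. The positive vector $\tilde t=b/\|\bar R\|$ then satisfies
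\begin{equation}\label{tt}
\beta\ell_i-\rho\le\tilde t_i\le t_i(\bar b)\qquad(i\in S).
\end{equation}

\emph{Step 4: the nonzero entries.} We have $e(b)=e(\bar b)-G^{-1}(\bar b-b)$. By (\ref{mu}) and (\ref{atoms}),
\[
\Big\|\gamma G^{-1}(\bar b-b)-\frac\gamma d(\bar b-b)\Big\|_\infty=O(1),\qquad
\Big\|\frac\gamma d(\bar b-b)-\frac{\bar b-b}{\|\bar R\|}\Big\|=O(\Delta).
\]
Together with (\ref{r1}) for $\bar b$, these estimates give
\begin{equation}\label{dec}
\gamma e(b)=\tilde t+X\phi+f+f',\qquad\|f\|=O(\Delta),\quad\|f'\|_\infty=O(1).
\end{equation}

Write $M'=\|\ell_S\|^2+\sigma^2\Gamma'^2$, and let $J$, with $|J|\ge q$, attain the maximum that defines $\Gamma'$. We claim that for every unit $\phi$ there is $I\subseteq J$ with $|I|\ge q$ over which $\langle X_i,\phi\rangle$ averages at least $\sqrt{2\log|J|}-\rho-1$. If $\lambda_{|J|}>0$, this follows from Lemma \ref{max} for the unit sphere of $\RR^{p+1}$, whose width is at most $\sqrt{p+1}\le\sqrt q$. Otherwise $\sqrt{2\log|J|}\le\rho$ and we take $I=J$. The average of the rows $X_i$ over $J$ has expected squared norm $(p+1)/|J|\to0$, so its norm is at most one with probability tending to one.

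The average of $f$ over $I$ is $O(\Delta/\sqrt q)=o(1)$. If recovery occurs, then (\ref{test}), (\ref{tt}) and (\ref{dec}) show that some $i\in I$ satisfies
\[
\gamma x_i^*>\gamma e_i(b)\ge\beta\ell_i+\sqrt{2\log|J|}-2\rho-O(1)\ge\beta\Gamma'x_i^*-3\rho .
\]
Thus $\beta\Gamma'\le\gamma+3\rho/a$. Using (\ref{tt}) and then (\ref{r2}) for $\bar b$, we get
\[
\beta\sqrt{M'}\le\|(t(\bar b),\sigma\gamma)\|+3\rho\sqrt D\le\sqrt d+5\Delta+3\rho\sqrt D\le\big(\sqrt{1-\epsilon}+o(1)\big)\sqrt{M'} .
\]
Since $\beta\to1$, this is impossible for large $k$. \done

\section*{APPENDIX D}
\emph{Proof of Theorem \ref{prior}:} The second inequality follows from Theorem \ref{main}(c) by conditioning on $x^*$.

For the first, let $\Psi(T)$ be the probability, over the magnitudes, that a signal with support $T$ satisfies $\sqrt{M^\circ}-30c\sqrt D<\sqrt m$. Suppose that a nonzero entry is moved, with its magnitude, from position $s+1$ to an empty position $s$. Its value of $r_i$ falls by one. The other values of $r_i$ on the support do not change, and neither does $D$. So $M^\circ$ does not increase, and
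\begin{equation}\label{shift}
\Psi(T\cup\{s\})\ge\Psi(T\cup\{s+1\})\qquad(s,s+1\notin T).
\end{equation}

Sort the coordinates by nondecreasing weight, and let $\pi(i)$ be the position of coordinate $i$. After this relabeling, Theorem \ref{main}(a) bounds the recovery probability by $\EE\Psi(\pi(S))+\delta$. If $\pi$ is not the identity, there are $i<j$ with $\pi(j)=s$ and $\pi(i)=s+1$ for some $s$. Let $\pi'$ exchange these two positions. Then $\EE\Psi(\pi'(S))-\EE\Psi(\pi(S))$ equals
\[
\sum_{T:\ i,j\notin T}\Big(\PP[S=T\cup\{i\}]-\PP[S=T\cup\{j\}]\Big)\Big(\Psi(\pi(T)\cup\{s\})-\Psi(\pi(T)\cup\{s+1\})\Big),
\]
which is nonnegative by (\ref{mono}) and (\ref{shift}). Each exchange removes one inversion, so finitely many exchanges lead to the identity. Hence $\EE\Psi(\pi(S))\le\EE\Psi(S)$, which gives the stated bound. \done

\end{document}
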